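# Truly Perfect Volume Sampling in the Sliding Window Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliding window algorithms for numerical linear algebra sample rows according to overestimates of their leverage scores, because the true scores cannot be maintained in sublinear space. We ask whether one can nevertheless sample with exactly the right probabilities, and show that one can.

Our algorithm stores $\tilde O(k)$ rows in the worst case and runs in polynomial time. For any suffix of the window, it reports failure with small probability and otherwise returns $k$ rows with probability *exactly* proportional to the squared volume they span. The space is optimal up to polylogarithmic factors. This gives exact leverage score sampling, exactly unbiased least squares solutions, and exactly uniform spanning trees from $\tilde O(n)$ stored edges.

The main ingredient extracts an exact volume sample from a pool of $\tilde O(k)$ independently sampled rows. Earlier exact methods of this kind need a pool of quadratic size, even offline. We also show that the option to fail is necessary: without it, $\Omega(n^2)$ bits are required for spanning trees on $n$ vertices, and for $k=2$ in dimension $n$.

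## 1 Introduction

In the sliding window model [DGIM02], only the last $W$ updates of a stream are relevant, and an algorithm must summarize them in much less than $W$ space. Braverman, Drineas, Upadhyay, Woodruff and Zhou [BDU+19] brought numerical linear algebra to this model, and their results were extended in [BDM+20]. Their central tool is the *reverse online leverage score*, which measures a row against the rows that follow it. They observe that these scores cannot be tracked in small space, so their algorithms estimate them and oversample.

Oversampling is enough for spectral approximation. Other uses of leverage scores rest on identities, which need the exact distribution. The main example is *volume sampling* [DRVW06], also called the $k$-determinantal point process. It selects a set $S$ of $k$ rows of $A$ with probability proportional to
$$\operatorname{vol}(S):=\det(A_SA_S^\top).$$
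When $k=\operatorname{rank}A$, each row is selected with probability equal to its leverage score. Volume samples give unbiased least squares solutions [BT90, DW18], and for a graph they are uniform spanning trees.

These probabilities cannot be computed in a sliding window. Already for $0/1$ rows in dimension one, the normalizing constant is the number of active ones, which takes $\Omega(W)$ bits to maintain [DGIM02]. This leads to the following question.

> *Can a small reverse online sample of the stream yield an exact volume sample of the window?*

Following Jayaram, Woodruff and Zhou [JWZ22], we call a sampler *truly perfect* if it may report FAIL but has no error at all conditioned on not failing. Such samplers are known in sliding windows when each element has its own weight [BDM02, BOZ12, JWZ22]. Under volume sampling, the probability of a row depends on all other active rows.

### 1.1 Our Contributions

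The rows $r_1,r_2,\ldots\in\mathbb Z^{1\times n}$ have entries at most $\Delta$ in absolute value. The stream and the queries do not depend on the algorithm's coins. Space means the memory kept between updates, including any stored random bits. Running times assume exact real arithmetic, eigendecompositions, and uniform and Poisson variates. Appendix A collects notation and the standard results that we use.

**Theorem 1.1 (Truly Perfect Volume Sampling).** Let $1\le k\le n$, $0<\delta\le\frac12$ and $\Lambda=\ln(2nW\Delta/\delta)$. There is an algorithm that always stores $O(k\Lambda^5)$ input rows, with $O(\Lambda)$ further bits per row, and has update and query time $\operatorname{poly}(n,\Lambda)$.

At time $t$, given any $s$ with $t-W<s\le t$, let $A$ have rows $r_s,\ldots,r_t$. The algorithm returns FAIL with probability at most $\delta$. Otherwise it returns $k'=\min(k,\operatorname{rank}A)$ rows of $A$ with their timestamps, and
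$$\Pr[\text{output}=S\mid\text{no FAIL}]=\frac{\operatorname{vol}(S)}{\sum_{|S'|=k'}\operatorname{vol}(S')}.$$
(See Section 4.)

The space bound holds on every execution, so a small bias cannot be repaired by occasionally storing the whole window. To our knowledge, the theorem is new even when no rows expire. The streaming algorithm of [MRWZ20] simulates adaptive sampling, which is a different distribution.

Our main tool also improves on offline results. *Distortion-free intermediate sampling* [DWH22, Der19, CDV20] draws a pool of independent rows and extracts an exact volume sample from it, but its pool size is at least quadratic in $k$. Anari, Liu and Vuong [ALV22] use only $\tilde O(k)$ sampled rows, at the cost of inverse polynomial total variation error. We obtain a near-linear pool with no error. For a matrix $A$ with best rank $k$ approximation $A_k$, write
$$F(A^\top A)=A^\top A+\tfrac1k\|A-A_k\|_F^2\,I.$$

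**Theorem 1.2 (Near-Linear Pools).** Let $A$ have $n$ columns and rank at least $k$, and let $F(A^\top A)\preceq H\preceq2F(A^\top A)$. Suppose we are given $H$ and a Poisson sample of the rows $a_i$, with intensities proportional to $a_iH^\dagger a_i^\top$ and a suitable expected size $O(k\log^2(n/\delta))$. Then a truly perfect volume sample of $k$ rows can be drawn in polynomial time, with failure probability at most $\delta$. (See Section 3.)

Taking $k=n$ in Theorem 1.1 gives the following.

**Corollary 1.3.** Storing $\tilde O(n)$ rows or edges of a sliding window, and conditioned on not failing, one can output:

1. a basis of the row space that contains each active row with probability exactly its leverage score;
2. a vector whose expectation is exactly the least squares solution of the window, if the window has full column rank;
3. an exactly uniform maximal spanning forest of the graph of active edges.

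(See Section 5.1.)

Finally, the space and the option to fail are both needed.

**Theorem 1.4 (Lower Bounds).** For $W\ge k$, a truly perfect volume sampler needs $\Omega(nk)$ bits. For $W\ge n^2$, one that never fails needs at least $\binom n2$ bits when $k=2$, and at least $\binom{n-1}2$ bits for spanning trees of multigraphs on $n$ vertices. (See Section 5.2.)

| Setting | Size | Error | Reference |
|---|---|---|---|
| Offline pool, $k=n$ | $O(n^2)$ rows | none | [DWH22] |
| Offline, given marginal overestimates | $\tilde O(k)$ rows | $1/\operatorname{poly}$ | [ALV22] |
| Offline pool | $\tilde O(k)$ rows | none | Theorem 1.2 |
| Sliding window | $\tilde\Theta(nk)$ bits | none | Theorems 1.1, 1.4 |
| Never failing, $k=2$ | $\Omega(n^2)$ bits | none | Theorem 1.4 |

Table 1: Volume sampling of $k$ rows in dimension $n$. The error is the total variation distance conditioned on success.

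### 1.2 Overview of Our Techniques

**A criterion for exactness.** Volume sampling inside a random pool is biased, because the pool's normalizing constant depends on the selected rows. For near-linear pools this constant does not concentrate [ALV22], so the usual rejection step fails. We instead construct a rule that selects $S$ from a pool $\Pi$ with probability
$$\operatorname{vol}(S)\cdot f(\Pi\setminus S),\tag{1}$$
where $f$ sees only the unselected rows. For a Poisson pool, the expectation of the second factor is then the same for every $S$. We never need its value.

**Certifying a run in reverse.** We split the pool into $O(\log(n/\delta))$ batches. We repeatedly add a batch to a working set and discard about half of the result, with a slight preference for keeping rows that matter. We then run this chain backwards and test whether it forgets the rows in its final set. If it does, (1) follows from detailed balance.

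This is the principle of Fill's interruptible sampler [Fil98, FMMR00], and the test is a bounding chain for a repulsive system, as in [HN98, KM00, Hub04]. The chain is related to those of [DW18, ALV22]. The point of our version is that the working set stays a logarithmic factor larger than $k$. Every row then has a small marginal, and the total influence of one row on all others is bounded by that marginal. Hence the test succeeds after logarithmically many rounds.

**Maintaining the pool.** We maintain the pool by downsampling, as in [BDU+19]. Two rare events could bias the answer: the scores may be wrong, or the pool may overflow. For the first, we compute scores from an independent sketch that verifies each of its own compressions. For the second, we leave room for $k$ extra rows and return $S$ only if the pool *without $S$* never overflowed. This preserves the form of (1).

**Organization of the rest of the paper.** Section 2 relates ridge leverage scores to volumes. Section 3 constructs the selection rule, and Section 4 gives the sliding window algorithm. Section 5 contains applications and lower bounds.

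## 2 Ridge Scores and Volumes

For a symmetric matrix $X$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$, define
$$\lambda(X)=\frac1k\sum_{j>k}\sigma_j=\frac1k\min_P\operatorname{tr}\big(X(I-P)\big),\qquad F(X)=X+\lambda(X)I,$$
where $P$ ranges over orthogonal projections of rank $k$. The map $F$ is positively homogeneous, and $F(X+Y)\succeq F(X)+F(Y)$.

Write $X\sqsubseteq Y$ if $F(Y-X)\succeq0$. This relation is transitive and is preserved by sums and nonnegative scalings. It follows from $X\preceq Y$, it implies $F(X)\preceq F(Y)$, and it can be tested with one eigendecomposition.

**Definition 2.1 (Ridge Score).** For $G\succeq0$ and a row $v$ in the range of $F(G)$, let $\tau(v;G)=vF(G)^\dagger v^\top$. Equivalently, $\tau(v;G)$ is the least $\tau\ge0$ with $v^\top v\preceq\tau F(G)$.

The next lemma uses inequalities for the elementary symmetric polynomials $e_j$ of the kind found in [DRVW06, GS12].

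**Lemma 2.2.** Let $G\succeq0$ and let $v$ be a nonzero row.

1. If $\operatorname{rank}G\ge k$ and $v^\top v\preceq pF(G)$, then $e_k(G+v^\top v)\le(1+p)e_k(G)$.
2. If $v^\top v\preceq G$ and $j=\min(2k,\operatorname{rank}G)$, then $\tau(v;G)\le1-e_j(G-v^\top v)/e_j(G)$.

*Proof.* Work in an eigenbasis of $G$, and let $\sigma^{-i}$ be its list of eigenvalues without $\sigma_i$. For $1\le j\le\operatorname{rank}G$, the function $x\mapsto e_j(G+xv^\top v)/e_j(G)$ is affine, with slope
$$\sum_i\frac{v_i^2\,e_{j-1}(\sigma^{-i})}{e_j(\sigma)}=\sum_i\frac{v_i^2}{\sigma_i+\rho_{j,i}},\qquad\text{where }\rho_{j,i}=\frac{e_j(\sigma^{-i})}{e_{j-1}(\sigma^{-i})}.$$
It therefore suffices to compare $\rho_{j,i}$ with $\lambda(G)$ whenever $v_i\ne0$.

For the first claim,
$$k\,e_k(\sigma^{-i})=\sum_{|R|=k-1,\ i\notin R}\Big(\prod_{l\in R}\sigma_l\Big)\sum_{l\notin R\cup\{i\}}\sigma_l.$$
The inner sum omits only $k$ eigenvalues, so it is at least $k\lambda(G)$. Thus $\rho_{k,i}\ge\lambda(G)$.

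For the second claim, suppose first that $j=2k$. Every set of $2k$ indices contains at least $k$ indices greater than $k$. Hence $k\,e_{2k}(\sigma^{-i})\le e_{2k-1}(\sigma^{-i})\cdot k\lambda(G)$, so $\rho_{j,i}\le\lambda(G)$. If instead $j=\operatorname{rank}G$, then $v_i\neq0$ implies $\sigma_i>0$, and so $\rho_{j,i}=0$. $\square$

We now bound the sum of the reverse online scores. For earlier bounds that use integrality in place of a condition number, see [BDM+20, WY22].

**Lemma 2.3 (Sum of Reverse Online Scores).** Let $v_1,\ldots,v_m$ be nonzero integer rows with weights $x_i\ge1$, and let $G_i=\sum_{l\ge i}x_lv_l^\top v_l$. Then
$$\sum_ix_i\,\tau(v_i;G_i)\le2k(1+\ln\operatorname{tr}G_1).$$

*Proof.* Let $j_i=\min(2k,\operatorname{rank}G_i)$ and $E_i=e_{j_i}(G_i)$, with $j_{m+1}=0$ and $E_{m+1}=1$. Call $i$ a jump if $j_i>j_{i+1}$. There are at most $2k$ jumps, and each contributes at most $1$ to the sum. By Lemma 2.2, any other index contributes at most $1-E_{i+1}/E_i\le\ln(E_i/E_{i+1})$.

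At a jump, $E_i/E_{i+1}$ is $x_i$ times the squared distance from $v_i$ to the span of the later rows. That span is also the span of the later jump rows. The product of these squared distances is therefore the Gram determinant of the jump rows, which is a positive integer. So the other indices contribute at most $\ln E_1\le2k\ln\operatorname{tr}G_1$ in total. $\square$

The following is a form of the ridge sampling guarantees of [CMM17]. We include a proof for the relation $\sqsubseteq$.

**Lemma 2.4.** Let $Y_1,\ldots,Y_m$ be independent random PSD matrices of rank at most one, with $\sum_i\mathbb EY_i=G$. Suppose each $Y_i$ is either deterministic or always satisfies $Y_i\preceq F(G)/L$. For $0<\varepsilon\le1$, except with probability $4ne^{-\varepsilon^2L/500}$,
$$(1-\varepsilon)G\sqsubseteq\sum_iY_i\sqsubseteq(1+\varepsilon)G.$$

*Proof.* Put $\eta=\varepsilon/7$, $\lambda=\lambda(G)$ and $E=\sum_iY_i-G$. Apply Theorem A.1 after conjugating by $F(G)^{\dagger/2}$. Except with probability $2ne^{-\eta^2L/3}$,
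$$-\eta F(G)\preceq E\preceq\eta F(G).\tag{2}$$
If $\lambda=0$, this proves the lemma.

Otherwise let $Q$ project onto the eigenvectors of $G$ with eigenvalue above $\lambda$. Then $\operatorname{rank}Q\le2k$ and $\operatorname{tr}(G(I-Q))\le2k\lambda$. Each nondeterministic $Y_i$ has $\operatorname{tr}(Y_i(I-Q))\le2\lambda/L$, since its rank is at most one. By the scalar case of Theorem A.1, we have $|\operatorname{tr}(E(I-Q))|\le\eta k\lambda$ except with probability $2e^{-\eta^2L/10}$.

Fix a projection $P$ of rank $k$, and let $\gamma=\operatorname{tr}(G(I-P))\ge k\lambda$. Let $V$ project onto the sum of the ranges of $P$ and $Q$, so that
$$I-P=(I-Q)+(V-P)-(V-Q).$$
Here $V-P\preceq I-P$ is a projection of rank at most $2k$, and $V-Q\preceq I-Q$ is a projection of rank at most $k$. By (2),
$$|\operatorname{tr}(E(I-P))|\le\eta k\lambda+\eta(\gamma+2k\lambda)+2\eta k\lambda\le6\eta\gamma.$$
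Hence $\lambda(\varepsilon G\pm E)\ge\eta\lambda$. Using (2) again,
$$F(\varepsilon G\pm E)\succeq\varepsilon G-\eta(G+\lambda I)+\eta\lambda I\succeq0.\qquad\square$$

The lemma also applies to Poisson samples, because a Poisson variable is a limit in total variation of sums of independent Bernoulli variables.

## 3 Exact Selection from a Small Pool

Fix a PSD matrix $H$ of rank at least $k$ and a number $N\ge N_0$, where $N_0$ is a large absolute constant. Set
$$p=\frac1{8(1+\ln N)},\qquad h=\lceil7\ln N\rceil,\qquad T=4h,\qquad L=32000\ln N.$$
Then $(3/4)^h\le N^{-2}$ and $8/L\le p$.

A row $b$ is *admissible* if $b^\top b\preceq H/L$. A *pool* is a finite set $\Pi$ of items, each carrying an admissible row $b_a$. Different items may carry equal rows.

**Theorem 3.1.** Algorithm 3 runs in time $\operatorname{poly}(n,|\Pi|,\log N)$ and has the following properties.

1. There is a function $f\ge0$ on multisets of rows, depending only on $k$, $N$ and $H$, such that for every pool $\Pi$, each set $S$ of $k$ items is returned with probability $\operatorname{vol}(S)f(\Pi\setminus S)$.
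2. Let $G=\sum_ia_i^\top a_i$ satisfy $F(G)\preceq H\preceq2F(G)$. Let $\tau_i>0$ satisfy $a_i^\top a_i\preceq\tau_iH$ and $n+\sum_i\tau_i\le\sqrt N$. Define a *batch* to contain $\operatorname{Poisson}(L\tau_i)$ items with row $a_i/\sqrt{L\tau_i}$, independently for each $i$. If $\Pi$ is the union of $T+1$ independent batches, the algorithm fails with probability at most $9/N$.

For weights $w\in\mathbb R_{\ge0}^\Pi$, let
$$G_w=\sum_aw_ab_a^\top b_a,\qquad Z(w)=e_k(G_w)=\sum_{|S|=k}\operatorname{vol}(S)\prod_{a\in S}w_a.$$
We identify sets with their indicator vectors. If $Z(w)>0$, draw $S$ with probability proportional to its term in $Z(w)$, and let $\mu_w(a)=\Pr[a\in S]$. Thus $\sum_a\mu_w(a)=k$. We call $w$ *safe* if $F(G_w)\succeq H/8$.

**Observation 3.2.** Let $w$ be safe and $w'\ge w$. Then $w'$ is safe, $Z(w)>0$, and $\mu_w(a)\le pw_a$ for all $a$. Moreover, $\mu_{w'}(a)\le\mu_w(a)$ whenever $w'_a=w_a$.

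*Proof.* The first claim follows from monotonicity of $F$. If $\operatorname{rank}G_w<k$, then $F(G_w)=G_w$ cannot dominate $H/8$, so $Z(w)>0$.

Admissibility gives $b_a^\top b_a\preceq pF(G_w)$. Since $Z$ is affine in $w_a$, Lemma 2.2 gives $\mu_w(a)=w_a\,\partial_aZ(w)/Z(w)\le pw_a$.

For the last claim, raise the weights one at a time. For $a'\ne a$ and $w_{a'}>0$, the derivative of $\mu_w(a)$ in $w_{a'}$ is $\operatorname{Cov}(\mathbf 1_{a\in S},\mathbf 1_{a'\in S})/w_{a'}$. This is nonpositive by Theorem A.2, and $\mu_w(a)$ is continuous at $w_{a'}=0$. $\square$

### 3.1 Algorithm

A *seed* $\omega$ consists of an ordering of the pool and a number $u_a\in(0,1)$ for each item. A *fresh* seed has all of these uniform and independent.

**Algorithm 1** THIN$(X,\omega)$

**Input:** A set $X\subseteq\Pi$ with $Z(X)>0$, and a seed $\omega$.

1. Set $w\leftarrow\mathbf 1_X$.
2. For each $a\in X$ in the order of $\omega$, set $w_a\leftarrow2$ if $u_a\le(1+\mu_w(a))/2$, and set $w_a\leftarrow0$ otherwise.
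3. Return the support of $w$.

Changing $w_a$ from $1$ to $2$ multiplies $Z$ by $1+\mu_w(a)$, and changing it to $0$ multiplies $Z$ by $1-\mu_w(a)$. So $Z$ stays positive, and with a fresh seed each decision has probability $Z(w_{\rm new})/(2Z(w_{\rm old}))$. These ratios telescope. For every ordering and every $C\subseteq X$,
$$\Pr[\mathrm{THIN}(X,\omega)=C]=2^{k-|X|}\frac{Z(C)}{Z(X)}.\tag{3}$$

We will need to draw a fresh seed conditioned on a given outcome $C$ with $Z(C)>0$. By (3), its ordering is uniform. Given the ordering, the numbers $u_a$ are independent. Each is uniform on the interval that produces the required decision, or on $(0,1)$ if $a\notin X$.

The next procedure tests whether repeated thinning forgets an initial set $J$. It keeps lower and upper bounds $w^-$ and $w^+$ on the weights.

**Algorithm 2** CERTIFY$(J;(Y_1,\omega_1),\ldots,(Y_{2h},\omega_{2h}))$

**Input:** Disjoint sets $J,Y_1,\ldots,Y_{2h}$ of items, and $2h$ seeds.

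1. Set $w^-\leftarrow0$ and $w^+\leftarrow\mathbf 1_J$.
2. For rounds $\ell=1,\ldots,2h$:
   - Set $w_a^-\leftarrow1$ and $w_a^+\leftarrow1$ for all $a\in Y_\ell$. Reject if $w^-$ is not safe.
   - For each $a$ now in the support of $w^+$, using the order and the numbers $u_a$ of $\omega_\ell$:
     - Let $q^+=\mu_{w^-}(a)$ if $w_a^-=1$, and $q^+=p$ otherwise.
     - Let $q^-=\mu_{w^+}(a)$ if $\ell>h$, and $q^-=0$ otherwise.
     - For each sign, double $w_a^\pm$ if $u_a\le(1+q^\pm)/2$, and set it to $0$ otherwise.
     - Reject if $w^-$ is not safe.
   - Halve $w^-$ and $w^+$. If $\ell=h$ and $w^+$ does not vanish on $J$, reject.
3. If $w^-=w^+$, accept and return their support. Otherwise reject.

**Algorithm 3** SELECT$(\Pi)$

**Input:** A pool $\Pi$.

**Output:** FAIL, or a set of $k$ items.

1. Assign each item independently and uniformly to one of $B_0,\ldots,B_T$. Set $C_0=B_0$, and FAIL if $Z(C_0)=0$.
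2. For $j=1,\ldots,T$, set $X_j=C_{j-1}\cup B_j$, obtain $C_j$ by thinning $X_j$ with a fresh seed, and set $D_j=X_j\setminus C_j$.
3. For each $j$ independently, draw a fresh seed $\omega_j$ conditioned on $\mathrm{THIN}(X_j,\omega_j)=C_{j-1}$.
4. FAIL if $\mathrm{CERTIFY}(C_T;(D_T,\omega_T),\ldots,(D_{2h+1},\omega_{2h+1}))$ rejects.
5. Return $S\subseteq C_T$ of size $k$ with probability $\operatorname{vol}(S)/Z(C_T)$.

Step 5 is ordinary volume sampling, which takes polynomial time [DR10]. The other steps evaluate $Z$ and $F$ a total of $O(T(|\Pi|+1))$ times. This proves the running time in Theorem 3.1.

### 3.2 Analysis of the Certificate

**Lemma 3.3 (Soundness).** CERTIFY never reads the rows of the items in $J$. Suppose it accepts and returns $C^*$. Then $C^*\cap J=\emptyset$ and $Z(C^*)>0$. Moreover, for every $J_0\subseteq J$ and any admissible rows on $J$, the sequence
$$J_\ell=\mathrm{THIN}(J_{\ell-1}\cup Y_\ell,\omega_\ell)$$
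is well defined and ends with $J_{2h}=C^*$.

*Proof.* The vector $w^-$ always vanishes on $J$. The marginals $\mu_{w^+}$ are evaluated only after round $h$, when $w^+$ also vanishes on $J$. So the rows of $J$ are not read, and $C^*\cap J=\emptyset$. Since $C^*$ supports a safe vector, $Z(C^*)>0$.

Run the calls to THIN alongside CERTIFY, and let $w$ be their weight vector, halved after each round. We show by induction that $w^-\le w\le w^+$. Insertion and halving preserve this. The safety checks ensure that all three vectors are safe during a round, so the calls are well defined.

Consider the step for an item $a$. If $w_a=0$, then $w_a^-=0$, and both remain zero. Suppose $w_a=1$. Observation 3.2 gives $\mu_w(a)\le q^+$, so $w^+$ keeps $a$ whenever $w$ does. If also $w_a^-=1$, the observation gives $q^-\le\mu_w(a)$, so $w$ keeps $a$ whenever $w^-$ does. This completes the induction. On acceptance, all three vectors are equal. $\square$

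**Lemma 3.4 (Completeness).** Fix input sets with at most $N$ items in total, and use independent fresh seeds. Let $Y'_\ell$ contain the items of $Y_\ell$ with $u_a\le\frac12$ in $\omega_\ell$. The probability that every $Y'_\ell$ is safe but CERTIFY rejects is at most $2/N$.

*Proof.* Throughout round $\ell$, before the halving, we have $w^-\ge\mathbf 1_{Y'_\ell}$. So no safety check fails if all these sets are safe. We bound the other two causes of rejection, without conditioning on that event.

An item of $J$ survives a round in $w^+$ only if $u_a\le(1+p)/2\le9/16$. So the test after round $h$ rejects with probability at most $N(3/4)^h\le1/N$.

Call an item *certain* if $w_a^-=w_a^+$, and *uncertain* otherwise. An uncertain item has $w_a^-=0$ and $w_a^+\le2$. Consider a round $\ell>h$ that starts with $z$ uncertain items and processes $m\le N$ items. Reveal its ordering and its numbers $u_a$ one item at a time. Let $y_i$ be $z$ plus the number of items that become uncertain in the first $i$ steps. Freeze $y_i$ upon rejection.

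Before step $i+1$, the vector $w^-$ is safe. Both sets of marginals sum to $k$, and $\mu_{w^-}$ vanishes on uncertain items. Therefore
$$\sum_{a\text{ certain}}\big(\mu_{w^-}(a)-\mu_{w^+}(a)\big)=\sum_{a\text{ uncertain}}\mu_{w^+}(a)\le2py_i.\tag{4}$$
Every term on the left is nonnegative, by Observation 3.2. If a certain item is processed next, it becomes uncertain with probability half of its term. The next item is uniform among the $m-i$ remaining ones, so the conditional expectation of $y_{i+1}$ is at most $(1+\frac p{m-i})y_i$. It follows that
$$\mathbb Ey_m\le ze^{p(1+\ln N)}=ze^{1/8}.$$

An initially uncertain item stays uncertain only if $u_a\le9/16$. Counting zero after a rejection, the expected number of uncertain items at the end of the round is thus at most
$$\big(e^{1/8}-1+\tfrac9{16}\big)z\le\tfrac34z.$$
After $h$ such rounds it is at most $N(3/4)^h\le1/N$. By Markov's inequality, Step 3 rejects with probability at most $1/N$. $\square$

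### 3.3 Exactness and Success Probability

For a fixed pool, define the *backward experiment* as follows. Assign each item independently and uniformly to one of $C_T,D_1,\ldots,D_T$, and draw independent fresh seeds $\omega_1,\ldots,\omega_T$. If $Z(C_T)>0$, then for $j=T,\ldots,1$ set
$$X_j=C_j\cup D_j,\qquad C_{j-1}=\mathrm{THIN}(X_j,\omega_j).$$

**Lemma 3.5 (Time Reversal).** Consider the law of all the $C_j,X_j,D_j,\omega_j$ in Algorithm 3, restricted to the event that Step 1 does not fail. Its density with respect to the backward experiment is $Z(C_T)/Z(C_0)$, interpreted as zero when $Z(C_T)=0$.

*Proof.* Consider sequences $(C_0,X_1,C_1,\ldots,X_T,C_T)$ with $C_{j-1},C_j\subseteq X_j$ and all $Z(C_j)>0$. The sets $C_0$ and $X_j\setminus C_{j-1}$ partition $\Pi$ exactly when each item occupies one nonempty run of consecutive terms of the sequence. The same condition characterizes when the sets $C_T$ and $X_j\setminus C_j$ partition $\Pi$. So both experiments produce the same sequences.

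By (3), Algorithm 3 produces such a sequence with probability
$$(T+1)^{-|\Pi|}\prod_{j=1}^T2^{k-|X_j|}\frac{Z(C_j)}{Z(X_j)}.$$
In the backward experiment, $Z(C_j)$ is replaced by $Z(C_{j-1})$. The ratio of the two probabilities is $Z(C_T)/Z(C_0)$. Given the sequence, Step 3 draws the seeds from their conditional law in the backward experiment. $\square$

*Proof of Theorem 3.1(1).* Suppose $\operatorname{vol}(S)>0$, so that $S\subseteq C_T$ implies $Z(C_T)>0$. By Lemma 3.5,
$$\Pr[\text{return }S]=\mathbb E_{\rm back}\left[\mathbf 1[S\subseteq C_T,\ \text{accept}]\,\frac{Z(C_T)}{Z(C_0)}\cdot\frac{\operatorname{vol}(S)}{Z(C_T)}\right]=\operatorname{vol}(S)\,\mathbb E_{\rm back}\left[\frac{\mathbf 1[S\subseteq C_T,\ \text{accept}]}{Z(C_0)}\right].$$

The partition and the seeds of the backward experiment do not depend on any rows. By Lemma 3.3, acceptance is decided without reading the rows of $C_T$. On acceptance, $C_{2h}$ equals the output of CERTIFY and is disjoint from $C_T$. Hence $C_0$ and $Z(C_0)$ are also computed without the rows of $C_T$.

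The last expectation therefore does not involve the rows of $S$. It is invariant under renaming items, so it is a function $f$ of the multiset of rows in $\Pi\setminus S$. If $\operatorname{vol}(S)=0$, then $S$ is never returned, and the formula holds as well. $\square$

*Proof of Theorem 3.1(2).* We first analyze a run that starts in equilibrium, and then couple it to the actual run.

For a batch $B$ and any $\varphi\ge0$, Theorem A.3 gives
$$\mathbb E[Z(B)\varphi(|B|)]=e_k(G)\,\mathbb E\varphi(|B|+k).$$
So $Z(B)/e_k(G)$ is a probability density. Call a set with this density a *tilted batch*. Its size is distributed as $|B|+k$. (This is a Poisson form of the decomposition of volume samples in [DWH22].)

We use two estimates. First, $T+1$ batches and one tilted batch, all independent, have total size $k$ plus a Poisson variable of mean $O(\sqrt N\ln^2N)$. By Chebyshev's inequality, this exceeds $N$ with probability at most $1/N$.

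Second, keep each item of a batch with probability $\frac12$. The resulting matrix $\widehat G=\sum_a b_a^\top b_a$ has mean $G/2$, and each summand is at most $H/L\preceq4F(G/2)/L$. Apply Lemma 2.4 with $\varepsilon=\frac12$. Except with probability $4ne^{-L/8000}\le N^{-2}$, we get
$$F(\widehat G)\succeq F(G)/4\succeq H/8,$$
so the kept set is safe. Together with Lemma 3.4 and $2h\le N$, these estimates show the following.

> $(*)$ Let $J$ be a tilted batch, possibly together with one ordinary batch. On independent batches $Y_\ell$ and fresh seeds, CERTIFY rejects with probability at most $4/N$.

In the actual run, $B_0,\ldots,B_T$ are independent batches, by Poisson splitting. Define the *tilted run* by replacing $B_0$ with a tilted batch $B_0^*$. Its density with respect to the actual run is $Z(C_0)/e_k(G)$. By Lemma 3.5, its density with respect to the backward experiment on the random pool is $Z(C_T)/e_k(G)$. So in the tilted run, $C_T$ is a tilted batch, the $D_j$ are batches, the $\omega_j$ are fresh, and all are independent. By $(*)$, the tilted run fails with probability at most $4/N$.

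Now couple the two runs. Use independent $B_0$ and $B_0^*$, the same $B_1,\ldots,B_T$, and the same seeds in Step 2, drawn on the union of their items. By the second estimate, $Z(B_0)>0$ except with probability $1/N$. Apply $(*)$ and Lemma 3.3 to the first $2h$ forward rounds, with $J=B_0\cup B_0^*$. Except with a further probability $4/N$, the two runs reach the same set $C_{2h}$, and they agree from then on.

Given a run, the probability of rejection in Step 4 depends only on $(C_{2h},X_{2h+1},\ldots,C_T)$. So the actual run fails with probability at most $4/N+1/N+4/N$. $\square$

*Proof of Theorem 1.2.* Discard zero rows. Let $G=A^\top A$ and $\tau_i=a_iH^\dagger a_i^\top$. Then $\sum_i\tau_i\le\operatorname{tr}(F(G)^\dagger G)\le2k$, since the top $k$ eigenvalues and the remaining ones each contribute at most $k$.

Take $N=\max(N_0,9n^2,9/\delta)$ and run SELECT on $T+1$ batches. Their expected total size is $O(k\log^2N)$, and the failure probability is at most $\delta$. By Theorem A.3, a set $R$ of $k$ distinct rows of $A$ is returned with probability
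$$\prod_{i\in R}\big((T+1)L\tau_i\big)\cdot\frac{\det(A_RA_R^\top)}{\prod_{i\in R}L\tau_i}\cdot\mathbb Ef(\Pi)=(T+1)^k\,\mathbb Ef(\Pi)\cdot\det(A_RA_R^\top).\tag{5}$$
The factor in front of the determinant does not depend on $R$. $\square$

## 4 Volume Sampling in the Sliding Window Model

We start a new instance every $W$ steps and discard each instance after $2W$ steps. At most two run at once, and the older one answers queries. It thus suffices to handle all suffixes of a stream of length at most $2W$. An instance that *aborts* answers FAIL from then on.

### 4.1 Maintaining the Scores

Let $G_t(s)=\sum_{i=s}^tr_i^\top r_i$. For a large absolute constant $c_0$, set
$$d=\lceil\log_22W\rceil,\qquad\varepsilon=\frac1{8d},\qquad L'=\frac{c_0\Lambda}{\varepsilon^2},\qquad K=2k\big(1+\ln(8n^2W\Delta^2)\big).$$
We use merge-and-reduce for suffixes, as in [BDM+20], with a check added to every merge. A block of level $j$ is a weighted subset of $2^j$ consecutive rows, stored with their timestamps.

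**Algorithm 4** GUIDEUPDATE$(r_t)$

1. Append a block of level $0$. It contains $r_t$ with weight $1$, or is empty if $r_t=0$.
2. While the last two blocks have equal level:
   - List their rows $v_1,\ldots,v_m$, oldest first, with weights $x_i$. Let $G_i=\sum_{l\ge i}x_lv_l^\top v_l$.
   - Round $L'x_i\tau(v_i;G_i)$ up to a power of two, and let $\pi_i$ be the minimum of this value and $1$.
   - Keep each $v_i$ independently with probability $\pi_i$, and give it weight $x_i/((1-\varepsilon)\pi_i)$. Let $G'_i$ be the new weighted sum over kept indices $l\ge i$.
   - Abort unless at most $4L'K$ rows were kept and $G_i\sqsubseteq G_i'\sqsubseteq\frac{1+\varepsilon}{1-\varepsilon}G_i$ for all $i$.
   - Replace the two blocks by one block of the next level, containing the kept rows.

We call this structure the *guide*. Let $\Gamma_t(s)$ be the weighted sum of $v^\top v$ over its rows with timestamp at least $s$, after update $t$. Define
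$$\tau_i(t)=\tau(r_i;\Gamma_t(i)).$$
This score can be computed from the guide, the row $r_i$ and its timestamp.

**Lemma 4.1.** The guide stores $O(k\Lambda^5)$ rows and aborts with probability at most $\delta/3$. On every execution that has not aborted:

1. $G_t(s)\sqsubseteq\Gamma_t(s)\sqsubseteq2G_t(s)$ for all $s\le t$;
2. $\tau_i(t)$ is nonincreasing in $t$, and $\sum_{i\le t}\tau_i(t)\le K$;
3. $r_i^\top r_i\preceq\tau_i(t)F(\Gamma_t(s))$ whenever $s\le i\le t$.

*Proof.* A row takes part in at most $d$ merges, and $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^d\le e^{3/8}<2$. By induction on the level, the checks give the first claim for every suffix of a block. Summing over blocks gives it in general.

The checks also give $\Gamma_{t-1}(s)\sqsubseteq\Gamma_t(s)$, so the scores are nonincreasing. The first claim gives $\tau_i(t)\le\tau(r_i;G_t(i))$, and Lemma 2.3 bounds the sum of the latter by $K$. The third claim follows from $\Gamma_t(i)\preceq\Gamma_t(s)$.

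Now consider a merge, conditioned on the past. Let $G$ be the true covariance matrix of its time interval. Then
$$G_1\preceq F(G_1)\preceq2F(G)\preceq4\operatorname{tr}(G)I,$$
so $\operatorname{tr}G_1\le8n^2W\Delta^2$. All weights are at least $1$, so Lemma 2.3 gives $\sum_i\pi_i\le2L'K$. By a Chernoff bound, the size check fails with probability at most $e^{-2L'K/3}$.

If $l\ge i$ and $\pi_l<1$, then $x_lv_l^\top v_l/\pi_l\preceq F(G_l)/L'\preceq F(G_i)/L'$. By Lemma 2.4, the check for suffix $i$ fails with probability at most $4ne^{-c_0\Lambda/500}$. A union bound over at most $2W$ merges and $2W$ suffixes gives abort probability at most $\delta/3$.

Finally, there are $O(d)$ blocks with $O(L'K)$ rows each, and $dL'K=O(k\Lambda^5)$. $\square$

### 4.2 Algorithm

Let $N=\max(N_0,(n+K)^2,27/\delta)$, and take $T$ and $L$ from Section 3. Set $c=(T+1)L$ and $M=\lceil2cK\rceil$. Since $\ln N=O(\Lambda)$, we have $M=O(k\Lambda^3)$. The pool consists of timestamped copies of rows, and its coins are independent of those of the guide.

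**Algorithm 5** SLIDINGVOLUME

**On the arrival of $r_t$:**

1. Run GUIDEUPDATE$(r_t)$.
2. Keep each stored copy of a row $r_i$ independently with probability $\tau_i(t)/\tau_i(t-1)$.
3. Draw $\nu\sim\operatorname{Poisson}(c\tau_t(t))$, and let $V(t)$ be $\nu$ plus the current number of copies. Abort if $V(t)>M+k$. Otherwise add $\nu$ copies of $r_t$.
4. For each $j\in\{1,\ldots,k\}$, if $V(t)\ge M+j$ for the first time, record $t_j=t$.

**On a query $s$ at time $t$:**

5. Set $H=F(\Gamma_t(s))$ and $k'=\min(k,\operatorname{rank}H)$. If $k'=0$, return the empty set.
6. Let $\Pi$ contain the copies with timestamp at least $s$, where a copy of $r_i$ carries the row $r_i/\sqrt{L\tau_i(t)}$. Run SELECT with rank parameter $k'$, obtaining a set $S$ or FAIL.
7. FAIL if, for some recorded $t_j$, fewer than $j$ items of $S$ have timestamp at most $t_j$. Otherwise return the original rows of $S$.

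*Proof of Theorem 1.1.* The algorithm stores the guide, at most $M+k$ copies, and $k$ recorded times. Each guide weight has the form $2^a(1-\varepsilon)^{-j}$ with $a,j=O(\Lambda)$, by the trace bound in Lemma 4.1. This gives the space bound. The running time follows from Theorem 3.1.

For correctness, fix the guide's coins up to time $t$, and suppose that it has not aborted. All scores are now deterministic. With $G=G_t(s)$, Lemma 4.1 gives $F(G)\preceq H\preceq2F(G)$, and hence $k'=\min(k,\operatorname{rank}G)$. If $0<k'<k$, then $F(G)=G$ for either rank parameter, so the same inequalities hold with parameter $k'$. By Lemma 4.1, every possible copy from the window is admissible, and the scores of the nonzero rows satisfy the hypotheses of Theorem 3.1(2).

Let $\Xi$ be a Poisson process of unit rate on $\{1,\ldots,t\}\times(0,c]$. Call a point $(i,x)$ *alive at time $t'$* if $i\le t'$ and $x\le c\tau_i(t')$. The scores are at most $1$ and nonincreasing. So the alive points evolve exactly as the copies in Algorithm 5 would if there were no capacity limit.

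For a finite set $\xi$ of points, let $\Pi(\xi)$ be the pool formed by its points that are alive at time $t$ and have timestamp at least $s$. Define
$$g(\xi)=f(\Pi(\xi))\cdot\mathbf 1[\text{at each time }t'\le t,\text{ at most }M\text{ points of }\xi\text{ are alive}].$$

Fix a set $S\subseteq\Pi(\Xi)$ of size $k'$. Its points have been alive since their arrival. Let $n_S(t')$ count those with timestamp at most $t'$. The indicator in $g(\Xi\setminus S)$ equals $1$ exactly when
$$V(t')\le M+n_S(t')\qquad\text{for all }t'\le t.\tag{6}$$

Condition (6) implies that Step 3 never aborts and that $S$ passes Step 7. Conversely, suppose these two things hold and $V(t')=M+j$ with $j\ge1$. Then $j\le k$ and $t_j\le t'$, so $n_S(t')\ge n_S(t_j)\ge j$. Thus (6) is equivalent to the two checks.

By Theorem 3.1(1), given $\Xi$, the algorithm therefore returns $S$ with probability $\operatorname{vol}(S)\,g(\Xi\setminus S)$. Apply Theorem A.3 as in (5). Each set $R$ of $k'$ rows of the window is returned with probability
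$$(T+1)^{k'}\,\mathbb Eg(\Xi)\cdot\det(A_RA_R^\top).$$
The factor in front does not depend on $R$. This remains true after averaging over the guide's coins, since an aborted guide contributes zero for every $R$. Hence the conditional distribution is exact.

It remains to bound the failure probability. The guide aborts with probability at most $\delta/3$. Each $V(t')$ is Poisson with mean at most $cK$, so some $V(t')$ exceeds $M$ with probability at most $2We^{-cK/3}\le\delta/3$. Otherwise Steps 3 and 7 cause no failure. Finally, $\Pi(\Xi)$ is distributed as the union of $T+1$ batches, so SELECT fails on it with probability at most $9/N\le\delta/3$. $\square$

**Remark 4.2 (General Decay).** The same memory supports weights $0\le\theta_1\le\dots\le\theta_t$ given at query time and supported on the window. Set $\theta_0=0$, replace $r_i$ by $\sqrt{\theta_i}\,r_i$, and replace $\Gamma_t(s)$ by
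$$\Gamma=\sum_j(\theta_j-\theta_{j-1})\Gamma_t(j).$$
Part 1 of Lemma 4.1 is preserved by nonnegative combinations, and part 3 follows from $\theta_i\Gamma_t(i)\preceq\Gamma$. The same proof gives a truly perfect volume sample of the weighted rows.

## 5 Applications and Lower Bounds

### 5.1 Leverage Scores, Regression and Spanning Trees

*Proof of Corollary 1.3.* Use Theorem 1.1 with $k=n$, so that the output is a basis of the row space of $A$.

For the first claim, restrict $G=A^\top A$ to this row space. By the Cauchy–Binet formula, row $r_i$ is omitted with probability
$$\frac{\det(G-r_i^\top r_i)}{\det G}=1-r_iG^{-1}r_i^\top.$$

For the second claim, store each label $y_i$ with its row and return $A_S^{-1}y_S$. We recall the identity of [BT90]. Let $A^{(j)}$ be $A$ with column $j$ replaced by $y$. By Cramer's rule and the Cauchy–Binet formula,
$$\mathbb E\,(A_S^{-1}y_S)_j=\frac{\sum_S\det(A_S)\det(A^{(j)}_S)}{\det(A^\top A)}=\frac{\det(A^\top A^{(j)})}{\det(A^\top A)}=(A^\dagger y)_j.$$

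For the third claim, represent edges by signed incidence rows. The bases are the maximal spanning forests. For each of them, $\operatorname{vol}(S)$ is the product of the numbers of vertices in the connected components. So they are equally likely. $\square$

### 5.2 Lower Bounds

*Proof of Theorem 1.4.* A subspace of dimension $j$ contains at most $2^j$ vectors of $\{0,1\}^n$. So there are at least $2^{(n-1)k}/k!$ linearly independent sets of $k$ such rows. On a stream consisting of one of these sets, any output other than FAIL must be that set. Each set therefore needs its own memory state, which gives $\Omega(nk)$ bits.

Now consider a sampler that never fails and uses $b$ bits. Take a family of streams of equal length at most $W/2$, indexed by $x$, with covariance matrices $G_x$. Feed the sampler stream $x$ followed by stream $y$. The probability that all sampled rows come from the second part is
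$$\mathcal M[x,y]=\frac{e_k(G_y)}{e_k(G_x+G_y)}.$$
Conditioning on the memory state between the two parts shows that $\operatorname{rank}\mathcal M\le2^b$. In both families below, $e_k(G_y)>0$. So it suffices to show that the matrix with entries $1/e_k(G_x+G_y)$ is invertible.

**The case $k=2$.** Assume $n\ge3$, and let $m=\binom n2$. For $x\in\{\pm1\}^m$, stream $x$ has one row for each pair $i<j$, with entry $1$ in position $i$ and entry $x_{ij}$ in position $j$. The diagonal of $G_x$ does not depend on $x$, and its off-diagonal entries are the $x_{ij}$. Hence
$$e_2(G_x+G_y)=\beta-2\langle x,y\rangle$$
for a constant $\beta$. Taking $x=y$ shows that $\beta>2m$. Expanding in the characters $\chi_R(x)=\prod_{l\in R}x_l$ gives
$$\frac1{\beta-2\langle x,y\rangle}=\sum_{j\ge0}\frac{2^j\langle x,y\rangle^j}{\beta^{j+1}}=\sum_{R\subseteq[m]}\alpha_R\,\chi_R(x)\chi_R(y).$$
All contributions to $\alpha_R$ are nonnegative, and the one from $j=|R|$ is positive. So the matrix is positive definite, and $b\ge m$.

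**Spanning trees.** Each stream begins with the star centered at vertex $n$. For each pair $i<j<n$, it then contains either the edge $\{i,j\}$ or another copy of $\{i,n\}$. Delete coordinate $n$ from the incidence rows and take $k=n-1$. The matrices $G_x$ are $2^{\binom{n-1}2}$ distinct positive definite matrices, and
$$\frac1{\det(G_x+G_y)}=\pi^{-(n-1)}\int_{\mathbb C^{n-1}}e^{-z^*G_xz}\,e^{-z^*G_yz}\,dz.$$
Up to a constant, this is the Gram matrix of the functions $e^{-z^*G_xz}$. Along a generic ray they are Gaussians with distinct variances, so they are linearly independent. The matrix is therefore invertible, and $b\ge\binom{n-1}2$. $\square$

## A Notation and Auxiliary Results

We write $X\preceq Y$ when $Y-X$ is positive semidefinite (PSD), and $X^\dagger$ for the pseudoinverse. The notation $\tilde O$ hides factors polynomial in $\Lambda$. The quantity $e_j(X)$ is the $j$th elementary symmetric polynomial of the eigenvalues of $X$. By the Cauchy–Binet formula,
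$$e_j(A^\top A)=\sum_{|S|=j}\det(A_SA_S^\top).$$

**Theorem A.1 (Matrix Bernstein [Tro12]).** Let $E_i$ be independent, centered, symmetric $n\times n$ random matrices with $\|E_i\|\le R$ and $\|\sum_i\mathbb EE_i^2\|\le v$. Then for $x>0$,
$$\Pr\Big[\Big\|\sum_iE_i\Big\|\ge x\Big]\le2n\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).$$

**Theorem A.2 (Negative Correlation [BBL09, AOR16]).** Let $A$ have rank at least $k$, and draw a set $S$ of $k$ row indices with probability proportional to $\det(A_SA_S^\top)$. For distinct indices $a$ and $a'$,
$$\Pr[a,a'\in S]\le\Pr[a\in S]\Pr[a'\in S].$$

**Theorem A.3 (Mecke Equation [LP17, Chapter 4]).** Let $\Xi$ be a Poisson process with finite intensity measure $\nu$. Let $E_1,\ldots,E_k$ be disjoint measurable sets, and let $g\ge0$ be measurable. With points counted with multiplicity,
$$\mathbb E\sum_{x_1\in\Xi\cap E_1}\cdots\sum_{x_k\in\Xi\cap E_k}g(\Xi\setminus\{x_1,\ldots,x_k\})=\nu(E_1)\cdots\nu(E_k)\,\mathbb Eg(\Xi).$$
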